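# Real Projection Retrieval: The Minimal Number of Sampling Points and the Cost in Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many fixed points $x_i\in\mathbb R^N$ are needed for the norms $\|Px_i\|_2$ to determine an orthogonal projection $P$. In work on linear-sleeve functions, Keiper used $N(N+1)/2$ points and suggested that fewer should suffice. We prove that exactly $\lfloor N^2/2\rfloor$ points are needed to determine all subspaces of $\mathbb R^N$, $N\ge2$. We then study the cost of saving $\kappa$ of the $N(N+1)/2$ points. For $1\le\kappa\le cN/\log^2N$, the smallest possible amplification of model errors, in the Hilbert–Schmidt norm and for the worst subspace dimension, is of order $1+\kappa/\log(N/\kappa)$. In particular, the number of points that can be saved with bounded amplification is of order $\log N$. We also give exact counts for several families of prescribed subspace dimensions, and for linear-sleeve functions with a subspace of dimension $N/2$ and an unknown smooth profile whose derivative is bounded away from zero.

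## 1 Introduction

A function of many variables can often be recovered from few samples if it depends on a hidden geometric object with few parameters. The number of parameters gives a first guess for the number of samples. However, it does not tell us how many samples rule out all ambiguities, or how stable the recovery is. We study both questions when the hidden object is a linear subspace.

### 1.1 Linear-Sleeve Functions

Keiper [16] introduced *linear-sleeve functions*
$$f(x)=g(\operatorname{dist}(x,L)^2)=g(\|Px\|_2^2),\tag{1}$$
where $L\subset\mathbb R^N$ is an unknown subspace, $P$ is the orthogonal projection onto $L^\perp$, and $g$ is an unknown profile. The optimization algorithm of [16] relies on points $x_1,\dots,x_m$, fixed in advance, for which the numbers $\|Px_i\|_2$ determine $P$. This task is called *projection retrieval* [8].

By [16, Theorem 4.2], the $N(N+1)/2$ points $e_i+e_k$ have this property. That paper expresses the belief that fewer points suffice, and gives smaller sets that determine almost every subspace. There seems to be much room for improvement. The points $e_i+e_k$ determine every symmetric matrix, whereas a subspace has at most $N^2/4$ parameters.

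### 1.2 Earlier Bounds

Upper bounds for such problems come from counting dimensions, as in the work of Balan, Casazza and Edidin [1]. Kech and Wolf [15] developed this method for rank-one measurements of semialgebraic sets of Hermitian matrices. In our setting, their general count gives $2d(N-d)+1$ points for subspaces of dimension $d$.

Lower bounds in the complex case were derived from nonembedding and nonimmersion theorems by Heinosaari, Mazzarella and Wolf [11], Fickus and Mixon [8], and Kech, Vrana and Wolf [14]. That approach cannot give our exact count. For $d\ge3$, the real Grassmannian $G(d,2d)$ is orientable and embeds smoothly in $\mathbb R^{2d^2-1}$ [10], while we show that $2d^2$ linear measurements are necessary.

A second approach uses determinantal varieties of odd degree [4, 6, 17]. It exploits only the rank of a difference of two matrices. For projections of rank $N/2$, this rank is unrestricted.

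Stability against model errors was treated qualitatively in [14, Theorem III.6]. We are not aware of earlier matching bounds on the stability constant in terms of the number of points saved.

### 1.3 Our Contribution

- *Exact Number of Points.* The least number of points that determine all subspaces of $\mathbb R^N$ is $\lfloor N^2/2\rfloor$. Hence the count of [16] can be lowered by exactly $\lceil N/2\rceil$. For a prescribed dimension $d\le N/2$, the least number is $2d(N-d)$ if $d=1$ or if a divisibility condition holds.

- *Unknown Profiles.* Let $\dim L=N/2$, and let $g'$ be Hölder continuous and bounded away from zero. Then exactly $N^2/2+1$ nonadaptive samples of (1) in the unit ball are needed to recover $L$ to any prescribed accuracy.

- *Cost in Stability.* Our main result concerns sets of $N(N+1)/2-\kappa$ points with $1\le\kappa\le cN/\log^2N$. The least amplification of model errors that such a set can achieve, in the sense of Definition 4.1, is
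$$\asymp\ 1+\frac{\kappa}{\log(N/\kappa)},$$
with absolute constants. The lower bound follows from a fact of independent interest: every $\kappa$-dimensional space of symmetric matrices, $\kappa\le N$, contains a nonzero matrix whose spectrum is symmetric about zero up to a relative error $\frac2\kappa\log\frac{10N}\kappa$.

Section 2 describes the differences of two projections. Section 3 contains the exact counts, and Section 4 treats stability.

## 2 Preliminaries

Throughout, $N\ge2$ and $\log$ is the natural logarithm. The symbols $\lesssim$ and $\asymp$ hide absolute constants. We identify a subspace with its orthogonal projection and write $G(d,N)$ for the set of projections of rank $d$.

The space $\mathrm{Sym}_N$ of real symmetric matrices carries the Hilbert–Schmidt norm $\|\cdot\|$ and the operator norm $\|\cdot\|_{\rm op}$. The vector $\lambda(A)$ lists the eigenvalues of $A$ in nonincreasing order.

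A *design* is a tuple $X=(x_1,\dots,x_m)$ of points in $\mathbb R^N$. We set
$$\mathcal A_X(A)=(x_i^TAx_i)_{i=1}^m,\qquad K_X=\ker\mathcal A_X\subset \mathrm{Sym}_N .$$
Note that $\|Px\|_2^2=x^TPx$. We say that $X$ *determines* a set of projections if $\mathcal A_X$ is injective on it. The map $P\mapsto I-P$ shows that the dimensions $d$ and $N-d$ are equivalent, so we assume $1\le d\le N/2$.

The following closed cones will be used throughout:
$$V=\{A\in\mathrm{Sym}_N:\lambda(A)=\lambda(-A)\},\qquad V_d=\{A\in V:\operatorname{rank}A\le2d\}.$$
They satisfy $V_d\subset V_{\lfloor N/2\rfloor}=V$. The first lemma belongs to the classical theory of two projections [5].

**Lemma 2.1.** *We have $\{P-H:P,H\in G(d,N)\}=\{A\in V_d:\|A\|_{\rm op}\le1\}$. In particular, $X$ determines $G(d,N)$ if and only if $K_X\cap V_d=\{0\}$.*

*Proof.* Let $A=P-H$ and $B=I-P-H$. Then $AB=-BA$ and $A^2+B^2=I$. Hence $\|A\|_{\rm op}\le1$, and for $|\mu|<1$ the matrix $B$ maps the $\mu$-eigenspace of $A$ injectively into the $(-\mu)$-eigenspace. Since $\operatorname{tr}A=0$, the eigenvalues $1$ and $-1$ also have equal multiplicity. Clearly $\operatorname{rank}A\le2d$.

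Conversely, write $A=\sum_{j=1}^d\mu_j(u_ju_j^T-v_jv_j^T)$ with $\mu_j\in[0,1]$ and orthonormal vectors $u_1,v_1,\dots,u_d,v_d$. Put $a_j=\sqrt{(1+\mu_j)/2}$ and $b_j=\sqrt{(1-\mu_j)/2}$. Then $A=P-H$, where $P$ is spanned by the vectors $a_ju_j+b_jv_j$ and $H$ by the vectors $b_ju_j+a_jv_j$. ∎

**Lemma 2.2.** *Every $A\in\mathrm{Sym}_N$ satisfies $\operatorname{dist}(A,V)=\frac12\|\lambda(A)-\lambda(-A)\|_2$.*

*Proof.* Keep the eigenvectors of $A$ and replace $\lambda(A)$ by $\frac12(\lambda(A)+\lambda(-A))$. Since $\lambda_i(-A)=-\lambda_{N+1-i}(A)$, this gives an element of $V$ at the stated distance.

For the converse we use the Hoffman–Wielandt inequality $\|\lambda(A)-\lambda(B)\|_2\le\|A-B\|$ [12]. For $B\in V$ it yields
$$\|\lambda(A)-\lambda(-A)\|_2\le\|\lambda(A)-\lambda(B)\|_2+\|\lambda(-B)-\lambda(-A)\|_2\le2\|A-B\|.\qquad∎$$

We use the Borsuk–Ulam theorem in the following form: any $k-1$ odd continuous real functions on the unit sphere of a $k$-dimensional space have a common zero. For the dimension theory of semialgebraic sets we refer to [2].

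## 3 The Minimal Number of Sampling Points

### 3.1 The Results

**Theorem 3.1.** *There is a design of $\lfloor N^2/2\rfloor$ points that determines all subspaces of $\mathbb R^N$, even if their dimension is unknown. For any linear map $\mathcal A:\mathrm{Sym}_N\to\mathbb R^m$ with $m<\lfloor N^2/2\rfloor$, there are $P,H\in G(\lfloor N/2\rfloor,N)$ with $\mathcal A(P)=\mathcal A(H)$ and $\|P-H\|_{\rm op}=1$.*

Let $m(d,N)$ be the least size of a design that determines $G(d,N)$.

**Theorem 3.2.** *For $1\le d\le N/2$ we have $m(d,N)\le2d(N-d)$. Equality holds if $d=1$. It also holds if $d$ or $N-d$ is divisible by a power of two $2^j\ge N-2d$, $j\ge0$.*

For example, equality holds whenever $N-d$ is a power of two. We do not determine $m(d,N)$ in the remaining cases.

For the next theorem, fix $s\in(1,2]$ and $0<c_-\le c_+$. We call $g\in C^s[0,1]$ *admissible* if $c_-\le g'\le c_+$ and $|g'(t)-g'(t')|\le c_+|t-t'|^{s-1}$.

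**Theorem 3.3.** *Let $N$ be even, and consider the functions (1) with $\dim L=N/2$ and admissible $g$.*

*(a) For every $\varepsilon>0$ there are $N^2/2+1$ points in the unit ball whose function values determine $P$ up to an error $\varepsilon$, for all these functions.*

*(b) For any $N^2/2$ points in the unit ball, two of these functions agree at all the points, although their projections satisfy $\|P-H\|_{\rm op}=1$.*

For comparison, the adaptive algorithm ATPE of [16] uses $N(N+1)/2$ samples in this case.

### 3.2 Proofs of Theorems 3.1–3.3

We start with a dimension count in the manner of [1, 15].

**Lemma 3.4.** *If $m\ge2d(N-d)$, then almost every design of $m$ points determines $G(d,N)$.*

*Proof.* By Lemma 2.1, a neighbourhood of zero in the cone $V_d$ is a semialgebraic image of $G(d,N)^2$. Thus the unit sphere of $V_d$ has dimension at most $2d(N-d)-1$.

For $A\ne0$, the set $\{x:x^TAx=0\}$ has dimension at most $N-1$. Hence the pairs $(A,X)$ with $A\in V_d\cap K_X$ and $\|A\|=1$ form a semialgebraic set of dimension at most
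$$2d(N-d)-1+m(N-1)<mN.$$
Its projection to the space of designs is a null set. ∎

*Proof of Theorem 3.1.* Let $m=\lfloor N^2/2\rfloor=\max_d2d(N-d)$, and note that $m\ge N$. By compactness, the designs that distinguish all pairs of projections of different ranks form an open set. This set is not empty, because a design containing $e_1,\dots,e_N$ determines the trace. By Lemma 3.4, it contains a design that also determines each $G(d,N)$.

If $m<\lfloor N^2/2\rfloor$, then
$$\dim\ker\mathcal A\ge N(N+1)/2-\lfloor N^2/2\rfloor+1=\lceil N/2\rceil+1 .$$
The functions $A\mapsto\lambda_i(A)+\lambda_{N+1-i}(A)$, $1\le i\le\lceil N/2\rceil$, are odd and continuous. By the Borsuk–Ulam theorem they have a common zero $A\ne0$ in $\ker\mathcal A$, and this matrix lies in $V$. We rescale it to $\|A\|_{\rm op}=1$ and apply Lemma 2.1. ∎

*Proof of Theorem 3.2.* The upper bound is Lemma 3.4. Let $X$ have $2d(N-d)-1$ points. We look for a nonzero element of $K_X\cap V_d$.

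For $d=1$ we adapt the splitting argument of [1]. Choose a unit vector $u$ orthogonal to $x_1,\dots,x_{N-1}$. Then choose a unit vector $v$ orthogonal to $u$ and to the other $N-2$ points. The matrix $uv^T+vu^T$ is as required.

Now assume the divisibility condition and put $r=N-2d$. The case $r=0$ is covered by Theorem 3.1, so let $r\ge1$. Let $Y$ be the projective variety of complex symmetric matrices of rank at most $2d$. It is irreducible of codimension $\binom{r+1}2$, so
$$\dim Y=2d(N-d)+d-1.$$
By a theorem of Falikman, Friedland and Loewy [6] (see also [9, Theorem 3.1]), its degree is odd if $N\equiv\pm r \pmod{2^{\lceil\log_22r\rceil}}$. This is our condition, since $N-r=2d$ and $N+r=2(N-d)$.

Any $\dim Y$ real forms of odd degree then have a common real zero on $Y$. Indeed, for generic forms Bézout's theorem gives an odd number of common zeros, so one of them is fixed by conjugation. The general case follows by compactness.

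We apply this to the linear forms $x_i^TAx_i$ and the forms $\operatorname{tr}A^{2j-1}$, $1\le j\le d$. We obtain a nonzero $A\in K_X$ whose spectrum consists of a vector $\mu\in\mathbb R^{2d}$ and $r$ zeros. The vectors $\mu$ and $-\mu$ have the same power sums of orders $1,\dots,2d$. By Newton's identities they agree up to a permutation, so $A\in V_d$. ∎

*Proof of Theorem 3.3.* (a) Let $m=N^2/2$. For unit vectors $\theta_0,\dots,\theta_m$ put
$$\mathcal B(A)=(\theta_i^TA\theta_i-\theta_0^TA\theta_0)_{i=1}^m .$$
A nonzero $A\in V$ is not a multiple of $I$. Hence the level sets of $\theta^TA\theta$ have positive codimension in the unit sphere. As in Lemma 3.4, we can therefore choose the $\theta_i$ so that $\ker\mathcal B\cap V=\{0\}$.

Suppose that $\mathcal B(\beta P)=\mathcal B(\beta'H)$ with $\beta,\beta'>0$ and $P,H\in G(N/2,N)$. The matrices $U=2P-I$ and $U'=2H-I$ are involutions of trace zero. Since $\mathcal B(I)=0$, we have $\beta U-\beta'U'\in\ker\mathcal B$.

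Every product of an odd number of factors $U,U'$ is conjugate to $U$ or to $U'$. So all odd powers of $\beta U-\beta'U'$ have trace zero, and this matrix lies in $V$. It therefore vanishes, which gives $\beta=\beta'$ and $P=H$.

Thus $(\beta,P)\mapsto\mathcal B(\beta P)$ is injective on the compact set $[c_-,c_+]\times G(N/2,N)$ and has a uniformly continuous inverse. For $0<h\le1$, the mean value theorem gives
$$\Big|\frac{f(h\theta_i)-f(h\theta_0)}{h^2}-\mathcal B(g'(0)P)_i\Big|\le c_+h^{2(s-1)} .$$
The points $h\theta_0,\dots,h\theta_m$ with sufficiently small $h$ prove (a).

(b) Apply Theorem 3.1 to the $N^2/2-1$ functionals $x_i^TAx_i-x_1^TAx_1$, $i\ge2$. We obtain $P,H$ with $\|P-H\|_{\rm op}=1$ such that $b=x_i^T(P-H)x_i$ does not depend on $i$. The functions $c_-\|Px\|_2^2$ and $c_-(\|Hx\|_2^2+b)$ agree at all the points. ∎

## 4 The Cost in Stability

### 4.1 The Result

Suppose that the sampled quadratic form is not exactly a projection. We then observe $\mathcal A_X(P+E)$, where $P\in G(d,N)$ and $E\in\mathrm{Sym}_N$ is an unknown *model error*.

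**Definition 4.1.** The *amplification* of a design $X$ in dimension $d$ is
$$\Lambda_d(X)=\sup_{\substack{P,H\in G(d,N)\\P\ne H}}\frac{\|P-H\|}{\operatorname{dist}(P-H,K_X)}\in[1,\infty].$$
We put $\Lambda(X)=\max_d\Lambda_d(X)$. We write $\Lambda^*(N,\kappa)$ for the infimum of $\Lambda(X)$ over all designs of $N(N+1)/2-\kappa$ points.

This is a null space constant in the spirit of [3], and it has the following meaning. Consider decoders that know $d$ and guarantee $\|\hat P-P\|\le C\|E\|$ for all $P$ and $E$. The best possible $C$ lies between $\Lambda_d(X)$ and $2\Lambda_d(X)$.

For the lower estimate, note that $P$ and $H+E$ give the same data whenever $P-H-E\in K_X$, and on these data the decoder must return $P$. For the upper estimate, choose a pair $(\hat P,\hat E)$ that fits the data and minimizes $\|\hat E\|$. Then $\operatorname{dist}(P-\hat P,K_X)\le2\|E\|$.

The design of [16] has $K_X=\{0\}$ and hence $\Lambda(X)=1$.

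**Theorem 4.2.**

*(a) For $1\le\kappa\le N$,*
$$\Lambda^*(N,\kappa)\ge\frac{\kappa}{2\log(10N/\kappa)} .$$

*(b) For $N\ge4$ we have $\Lambda^*(N,\lfloor\log_4N\rfloor)<5$.*

*(c) There is an absolute constant $c>0$ such that, for $1\le\kappa\le cN/\log^2N$,*
$$\Lambda^*(N,\kappa)\asymp1+\frac{\kappa}{\log(N/\kappa)} .$$

Consequently, if an amplification $\Lambda_0\ge5$ is tolerated, the number of points that can be saved lies between $\lfloor\log_4N\rfloor$ and $2\Lambda_0\log(10N)$. For $\kappa>\lceil N/2\rceil$ the amplification is infinite by Theorem 3.1. We do not know whether (a) is sharp for $cN/\log^2N<\kappa\le\lceil N/2\rceil$.

For the proof we define the *asymmetry* of a nonzero subspace $K\subset\mathrm{Sym}_N$ by
$$\alpha(K)=\min_{A\in K,\ \|A\|=1}\operatorname{dist}(A,V).$$
It depends continuously on $K$. Both $K$ and $V_d$ are unions of lines through zero, so
$$\min_{B\in V_d,\ \|B\|=1}\operatorname{dist}(B,K)=\min_{A\in K,\ \|A\|=1}\operatorname{dist}(A,V_d).\tag{2}$$
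Indeed, each side is the sine of the smallest angle between a line in $K$ and a line in $V_d$. By Lemma 2.1, the left side for $K=K_X$ is $1/\Lambda_d(X)$. In particular,
$$\Lambda(X)=1/\alpha(K_X).\tag{3}$$

### 4.2 Proof of Theorem 4.2 (a)

By (3), it suffices to prove the next proposition. Its proof uses the Borsuk–Ulam theorem to force sign changes, a classical device related to Ky Fan's lemma [7].

**Proposition 4.3.** *If $1\le\kappa\le N$ and $\dim K\ge\kappa$, then $\alpha(K)\le\tau:=\frac2\kappa\log\frac{10N}\kappa$.*

*Proof.* Put $p=\lfloor\kappa/2\rfloor$, $r=\kappa-p$ and $\psi(t)=\operatorname{arsinh}(\sqrt N\,t)$. For $A\in K$ with $\|A\|=1$, write $a=\lambda(A)$ and $b=\lambda(-A)$. For $p<i\le N-p$ let
$$\varphi_i=\operatorname{sign}(a_i-b_i)\,\max\{|\psi(a_i)-\psi(b_i)|-\tau,\,0\}.$$
Replacing $A$ by $-A$ exchanges $a$ and $b$. Hence $a_i-b_i$ and $\varphi_i$ are odd continuous functions of $A$. By the Borsuk–Ulam theorem, some $A$ satisfies the $\kappa-1$ equations
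$$a_i=b_i\quad(1\le i\le p),\qquad\sum_{p<i\le N-p}i^j\varphi_i=0\quad(0\le j\le r-2).\tag{4}$$
Since $a_i-b_i=a_i+a_{N+1-i}$, we also have $a_i=b_i$ for $i>N-p$.

We claim that $\varphi=0$. Otherwise its nonzero entries change sign at least $r-1$ times. Indeed, with fewer changes some polynomial of degree at most $r-2$ would have the sign of $\varphi_i$ at every $i$ with $\varphi_i\ne0$, contrary to (4). Choose $r$ indices at which $\varphi$ is nonzero and alternates in sign.

Let $i<k$ be consecutive among these indices, say with $a_i>b_i$ and $b_k>a_k$. Then
$$\max\{a_k,b_k\}=b_k\le b_i=\min\{a_i,b_i\},$$
and the other case is symmetric. So the $r$ intervals with endpoints $\psi(a_i),\psi(b_i)$ do not overlap. Each of them is longer than $\tau$.

On the other hand, $a$ and $b$ are nonincreasing unit vectors. For $p<i\le N-p$ this gives $|a_i|,|b_i|\le(p+1)^{-1/2}\le\sqrt{2/\kappa}$. Using $2\operatorname{arsinh}t\le\log(4t^2+2)$, we obtain the contradiction
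$$r\tau<2\operatorname{arsinh}\sqrt{2N/\kappa}\le\log(10N/\kappa)=\kappa\tau/2\le r\tau .$$

Thus $|\psi(a_i)-\psi(b_i)|\le\tau$ for all $i$. Since $\psi'(t)=(1/N+t^2)^{-1/2}$, the mean value theorem gives
$$(a_i-b_i)^2\le\tau^2(1/N+a_i^2+b_i^2).$$
Summing yields $\|a-b\|_2\le\sqrt3\,\tau$, and Lemma 2.2 completes the proof. ∎

*Remark 4.4 (Dimensions close to $N/2$).* The matrix in $V$ constructed from $A$ in Lemma 2.2 has norm at most $1$. Setting its $N-2d$ middle eigenvalues to zero moves it into $V_d$ and changes it by at most $\sqrt{1-2d/N}$. By (2), every design of $N(N+1)/2-\kappa$ points therefore satisfies
$$1/\Lambda_d(X)\le\tau+\sqrt{1-2d/N}.$$
So bounded amplification forces $\kappa=O(\log N)$ whenever $d/N\to1/2$.

*Remark 4.5 (Errors in the data).* The lower bound also applies to the condition number of the measurements. Let $\mathcal A:\mathrm{Sym}_N\to\mathbb R^m$ be linear, with $m<N(N+1)/2-\kappa$ and $1\le\kappa\le N$. Suppose that, for some norm $|\cdot|$ on $\mathbb R^m$ and all $P,H\in G(\lfloor N/2\rfloor,N)$,
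$$C_-\|P-H\|\le|\mathcal A(P-H)|\le C_+\|P-H\|.$$
We claim that $C_-\le2\tau C_+$.

By Lemma 2.1, both inequalities extend to $V$. A matrix $E$ of trace zero has zero diagonal in a suitable orthonormal basis. In this basis, $E$ is the average of $E-SES$ over all diagonal sign matrices $S$. Each $E-SES$ anticommutes with $S$ and hence lies in $V$, so $|\mathcal A(E)|\le2C_+\|E\|$.

Now apply Proposition 4.3 and (2) to the trace-zero part of $\ker\mathcal A$. We obtain $B\in V$ with $\|B\|=1$ and a trace-zero matrix $E$ with $\|E\|\le\tau$ and $\mathcal A(B)=\mathcal A(E)$. This proves the claim. Our upper bounds, in contrast, concern model errors only.

### 4.3 Proof of Theorem 4.2 (b)

Not every subspace of $\mathrm{Sym}_N$ is the kernel of a design. The following lemma removes this obstacle at the cost of $2\kappa$ coordinates.

**Lemma 4.6.** *Let $K\subset\mathrm{Sym}_N$ have dimension $\kappa$, and suppose that all its elements vanish in the last $2\kappa$ rows and columns. Then $\Lambda^*(N,\kappa)\le1/\alpha(K)$.*

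*Proof.* Write the points of $\mathbb R^N$ as $(x,u,v)$ with $u,v\in\mathbb R^\kappa$, and identify matrices with quadratic forms. Let $p_1(x),\dots,p_\kappa(x)$ be a basis of $K$. For $\delta>0$, let $K_\delta$ be spanned by the forms $p_j(x)-\delta u_jv_j$. They vanish on
$$W=\{(x,u,v):u_j\ne0,\ v_j=p_j(x)/(\delta u_j)\text{ for all }j\}.$$

Conversely, let $F$ be a quadratic form that vanishes on $W$. After subtracting an element of $K_\delta$, we may assume that $F$ has no terms $u_jv_j$. As a polynomial in $(u,v)$, it then involves only the monomials
$$1,\quad u_j,\quad v_j,\quad u_ju_k,\quad v_jv_k,\quad u_jv_k\ (j\ne k),$$
with coefficients that are polynomials in $x$. The substitution $v_j=p_j(x)/(\delta u_j)$ turns these monomials into pairwise distinct Laurent monomials in $u$, multiplied by nonzero polynomials in $x$. Hence $F=0$.

It follows that the matrices $ww^T$, $w\in W$, span $K_\delta^\perp$. A basis chosen among them gives a design of $N(N+1)/2-\kappa$ points with kernel $K_\delta$. We apply (3) and let $\delta\to0$. ∎

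*Proof of Theorem 4.2 (b).* Let $\kappa=\lfloor\log_4N\rfloor$, so that $(4^\kappa-1)/3+2\kappa\le N$. Let $K$ consist of the diagonal matrices $A$ with a constant value $a_j$ on a block of size $4^j$, $0\le j<\kappa$, followed by zeros. Put
$$\delta_j=\min\Big\{|a_j|,\ \min_{k>j}\big||a_j|-|a_k|\big|\Big\}.$$

Sorting the eigenvalues pairs the diagonal entries of $A$ with those of $-A$. Fewer than $4^j/3$ entries of block $j$ can be paired with entries of smaller blocks. Every other entry of block $j$ differs from its partner by at least $\delta_j$. Thus
$$\|\lambda(A)-\lambda(-A)\|_2^2\ge\tfrac23\sum_j4^j\delta_j^2.$$

Downward induction gives $|a_j|\le\sum_{k\ge j}\delta_k$, that is, $2^j|a_j|\le\sum_{k\ge j}2^{j-k}\,2^k\delta_k$. By Young's convolution inequality and Lemma 2.2,
$$\|A\|^2=\sum_j4^ja_j^2\le4\sum_j4^j\delta_j^2\le24\operatorname{dist}(A,V)^2 .$$
Lemma 4.6 now gives $\Lambda^*(N,\kappa)\le\sqrt{24}<5$. ∎

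### 4.4 Proof of Theorem 4.2 (c)

The lower bound follows from (a) and $\Lambda^*\ge1$.

The previous example has one parameter for each scale of eigenvalues. We now place about $q$ parameters on each scale, while keeping an asymmetry of order $1/q$. Each parameter will slightly unbalance one pair of opposite eigenvalues. These imbalances cannot cancel as long as the pairs stay apart, and the next lemma provides this separation.

**Lemma 4.7.** *For all $\varepsilon\in(0,1)$ and $R\ge1$ there is $\eta\in(0,1/3]$ with the following property. Let $1\le q\le M$ be integers. Let $\{1,\dots,M\}$ be partitioned into groups $J$ of equal size $\nu\ge\max\{\log M,6/\varepsilon\}$, and let $J(i)$ be the group containing $i$.*

*Then there are numbers $\xi_i\in[-i/q,\,1-i/q]$ such that the following holds for every choice of real shifts $\sigma_J$. With $y_i=\xi_i+\sigma_{J(i)}$, at most $\varepsilon M$ indices $i$ satisfy*
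$$|\sigma_{J(i)}|\le R\quad\text{and}\quad|y_i-y_k|<\eta/q\ \text{ for some }k\ne i.\tag{5}$$

*Proof.* Choose the $\xi_i$ independently and uniformly, and assume $48R\eta\le1$.

*Fixed shifts.* Call $i$ *central* if $|\sigma_{J(i)}|\le R$. Reveal the $\xi_i$ one at a time, starting with the central indices. Call $k$ a *hit* if $|y_k-y_i|<3\eta/q$ for some central $i$ revealed earlier.

Given the past, $y_k$ is uniform on a fixed interval of length $1$. A central index satisfies $|y_i+i/q|\le R+1$. Hence at most $(2R+5)q+1\le8Rq$ central points lie within distance $1$ of that interval, and the conditional probability of a hit is at most $48R\eta$. The probability of at least $\varepsilon M/3$ hits is therefore at most $2^M(48R\eta)^{\varepsilon M/3}$.

Call two points *close* if their distance is less than $3\eta/q$. A central point that is not a hit can be close only to hits. In particular, such central points are not close to each other, so each hit is close to at most two of them. Thus, if there are fewer than $\varepsilon M/3$ hits, fewer than $\varepsilon M$ central points are close to another point.

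*Shifts on a grid.* Put $D=M/q+R+2$. The interval $[-D,D]$ contains at most $9RM/\eta$ multiples of $\eta/q$. The probability that some choice of shifts from this grid gives at least $\varepsilon M/3$ hits is at most
$$(9RM/\eta)^{M/\nu}\,2^M(48R\eta)^{\varepsilon M/3}\le\big(3000R^2\eta^{\varepsilon/6}\big)^M .$$
Here we used $M^{1/\nu}\le e$ and $1/\nu\le\varepsilon/6$. For small $\eta=\eta(\varepsilon,R)$, the bound is less than $1$. Fix numbers $\xi_i$ for which this event does not occur.

*Arbitrary shifts.* If $i$ and $k$ are as in (5), then $|\sigma_{J(k)}|\le R+|\xi_i-\xi_k|+1\le D$. Round all shifts in $[-D,D]$ towards zero to the grid, and replace the other shifts by zero. Afterwards $i$ is still central, and $y_i$ is close to $y_k$. The claim follows from the grid case. ∎

We also need Kashin's theorem [13]. It provides an absolute constant $c_0\in(0,1]$ such that every $\mathbb R^M$ has a subspace $Z$ of dimension $\lfloor M/2\rfloor$ with
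$$\|z\|_1\ge c_0\sqrt M\,\|z\|_2\qquad\text{for all }z\in Z.\tag{6}$$
We fix the absolute constants
$$\varepsilon=c_0^2/20,\qquad T=\varepsilon^{-1/2},\qquad R=\log(2T/c_0),\qquad\eta=\eta(\varepsilon,R).$$

Given $q,M,\nu$ and $\xi_i$ as in Lemma 4.7, we put
$$t_i=e^{\xi_i},\qquad w_i=\lceil e^{2i/q}\rceil,\qquad\gamma=\frac{\eta}{4Tq}.$$
Then $1\le w_it_i^2\le2e^2$. For $z\in\mathbb R^M$, let $z_J\in\mathbb R^\nu$ be its restriction to the group $J$, and define
$$B_i(z)=t_i\begin{pmatrix}2\gamma z_i&z_{J(i)}^T/\sqrt\nu\\[2pt] z_{J(i)}/\sqrt\nu&0\end{pmatrix}\in\mathrm{Sym}_{\nu+1}.$$
Let $A(z)$ be the block diagonal matrix with $w_i$ copies of $B_i(z)$ for each $i$, followed by any fixed number of zero rows and columns. The map $z\mapsto A(z)$ is linear and injective.

**Lemma 4.8.** *For all $z\in Z$ we have $\operatorname{dist}(A(z),V)\gtrsim\|A(z)\|/q$.*

*Proof.* We normalize $\|z\|_2^2=M$, and write $A=A(z)$ and $\rho_i=\|z_{J(i)}\|_2/\sqrt\nu$. Then $\sum_i\rho_i^2=M$, and
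$$\|A\|^2=\sum_iw_it_i^2(4\gamma^2z_i^2+2\rho_i^2)\le6e^2M.\tag{7}$$

If $\rho_i=0$, then $B_i(z)=0$. Otherwise its nonzero eigenvalues are $t_i\big(\gamma z_i\pm\sqrt{\gamma^2z_i^2+\rho_i^2}\big)$. We write them as
$$e^{y_i+r_i}\quad\text{and}\quad-e^{y_i-r_i},\qquad\text{where}\quad y_i=\xi_i+\log\rho_i,\quad r_i=\operatorname{arsinh}(\gamma z_i/\rho_i).$$
In particular, the positive eigenvalues of $-A$ are the numbers $e^{y_k-r_k}$ with $\rho_k\ne0$. We will apply Lemma 4.7 with $\sigma_{J(i)}=\log\rho_i$, choosing arbitrary shifts for the groups on which $z$ vanishes.

Call $k$ an *outlier* if $|z_k|>T\rho_k$. Each group contains at most $\nu/T^2$ outliers, so there are at most $\varepsilon M$ in total. Every other $k$ with $\rho_k\ne0$ satisfies $|r_k|\le\gamma T=\eta/(4q)$.

Let $S=\{i:|z_i|\ge c_0/2\}$. By (6) and the Cauchy–Schwarz inequality,
$$c_0M/2\le\sum_{i\in S}|z_i|\le\sqrt{|S|M},$$
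so $|S|\ge5\varepsilon M$. We remove at most $\varepsilon M$ indices from $S$ in each of four steps.

1. Remove the outliers.
2. Remove the indices with $\rho_i>T$. The remaining indices satisfy $c_0/(2T)\le\rho_i\le T$, and hence $|\log\rho_i|\le R$.
3. Remove the indices satisfying (5). For the remaining $i$, the numbers $y_i+r_i$ are at least $\eta/(2q)$ apart. Each of them also has distance at least $\eta/(2q)$ from $y_k-r_k$ for every non-outlier $k\ne i$ with $\rho_k\ne0$.
4. For each outlier $k$, remove the indices $i$ with $|(y_i+r_i)-(y_k-r_k)|<\eta/(4q)$. By step 3, there is at most one such $i$ for each $k$.

At least $\varepsilon M$ indices survive. Since $\operatorname{arsinh}t\ge t/2$ on $[0,1]$, each survivor satisfies
$$|(y_i+r_i)-(y_i-r_i)|=2|r_i|\ge\frac{\gamma c_0}{2T}=:\theta .$$
Note that $\theta\le\eta/(4q)$ and $\theta\asymp1/q$. So for a survivor $i$, the number $y_i+r_i$ has distance at least $\theta$ from the logarithm of every positive eigenvalue of $-A$. Consequently, the distance from $e^{y_i+r_i}$ to the whole spectrum of $-A$ is at least
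$$e^{y_i+r_i}(1-e^{-\theta})=t_i\rho_ie^{r_i}(1-e^{-\theta})\gtrsim t_i/q .$$
This eigenvalue occurs in each of the $w_i$ copies of $B_i(z)$. Summing over the survivors gives
$$\|\lambda(A)-\lambda(-A)\|_2^2\gtrsim\sum_{i\text{ survives}}\frac{w_it_i^2}{q^2}\ge\frac{\varepsilon M}{q^2}.$$
The claim follows from Lemma 2.2 and (7). ∎

*Proof of the upper bound in Theorem 4.2 (c).* Let $1\le\kappa\le cN/\log^2N$, and put
$$\ell=\log(N/\kappa),\quad\nu=\big\lceil\max\{\log N,6/\varepsilon\}\big\rceil,\quad M=\nu\lceil2\kappa/\nu\rceil,\quad q=\lceil4M/\ell\rceil .$$
Then $2\kappa\le M\le2\kappa+\nu$, and
$$\nu M\lesssim\kappa\log N+\log^2N\le\sqrt{cN\kappa}+\log^2N .$$
A small value of $c$ forces both $N$ and $N/\kappa$ to be large. We can therefore fix $c$ so that $\ell\ge4$ and $5\nu M\le\sqrt{N\kappa}$. In particular $q\le M\le N$, so Lemma 4.7 applies.

The blocks of $A(z)$, together with $2\kappa$ further coordinates, fit into an $N\times N$ matrix, because
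$$(\nu+1)\sum_{i=1}^Mw_i+2\kappa\le5\nu Me^{2M/q}\le\sqrt{N\kappa}\;e^{\ell/2}=N .$$
Since $\dim Z\ge\kappa$, we can choose a $\kappa$-dimensional subspace $K$ of $\{A(z):z\in Z\}\subset\mathrm{Sym}_N$. Lemmas 4.6 and 4.8 give
$$\Lambda^*(N,\kappa)\le1/\alpha(K)\lesssim q .$$
Finally, $\nu\lesssim\log N\le\ell+\kappa$. Hence $q\le1+4(2\kappa+\nu)/\ell\lesssim1+\kappa/\ell$. ∎
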